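# A Sharp Growth Condition for the Convergence of Global Optimization Algorithms for Polynomial Differential Equations Whose Solutions May Blow Up

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence proof of Papamichail and Adjiman for the global optimization of problems with ordinary differential equations needs the solution to exist on the whole horizon for every parameter value. In this work, that requirement is removed. For polynomial systems of order $m$ with given types of monomials, nonnegative costs and a running cost that grows at least like $|x|^q$, an explicit critical exponent $q^*$ is found. If $q\geqslant q^*$, a modified spatial branch and bound algorithm converges. It solves a feasible problem with polynomial data, $r$ parameters and optimal value $J^*$, to a tolerance $\varepsilon\leqslant1$ in the objective and constraints, in at most $e^{C(1+J^*)}\varepsilon^{-r/2}$ iterations, where $C$ depends only on bounds on the data. If $q<q^*$, no algorithm converges on all such problems, even with one parameter and a fixed, large number of states. Nor does any algorithm have a computable bound on its running time on those problems whose solutions all exist. For first-order systems and an integral least-squares cost, the boundary lies between degrees three and four. A necessary and sufficient graph condition is also obtained for partially measured systems when $q$ is at least the degree.

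**Key words:** Deterministic global optimization, ordinary differential equations, finite escape time, proof of convergence, undecidability

## 1. Introduction

Parameter estimation and optimal control problems are often solved by the sequential approach, in which the ordinary differential equations (ODEs) are integrated for each trial value of the parameters. For a nonlinear model this integration may fail because the solution becomes infinite before the final time. Such failures are to be expected when the coefficients of a polynomial model are sought over wide ranges of either sign. A local solver can step back from them. A global solver has to prove that no better solution lies near the values at which they occur.

Several deterministic global optimization algorithms are available for dynamic problems. Esposito and Floudas (2000) applied the $\alpha$BB method. Papamichail and Adjiman (2002) obtained a rigorous spatial branch and bound (BB) algorithm by bounding the states and their second-order sensitivities with differential inequalities. Other relaxations were introduced by Singer and Barton (2006) and Lin and Stadtherr (2006), and convergence orders were studied by Schaber et al. (2019). Gao et al. (2012) gave approximate decision procedures for problems with ODEs. These analyses assume that the solutions exist, or confine the variables to a given bounded set.

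Papamichail and Adjiman (2005) gave a proof of convergence for their algorithm under smoothness and uniqueness assumptions. These assumptions are met by $\dot x=x^2$, $x(0)=p\in[0,2]$, whose solution does not reach $t=1$ when $p\geqslant1$. Existence is therefore a tacit hypothesis of that proof. The question addressed here is when a guarantee of convergence is possible without it, for any algorithm.

For systems $x^{(m)}=F$ with given types of monomials, nonnegative costs and a running cost of growth $|x|^q$, it is shown that a convergent algorithm exists if and only if $q$ is at least an explicit exponent $q^*$. When one exists, a modification of the algorithm of Papamichail and Adjiman is convergent. When none exists, restoring the existence hypothesis still leaves the running time without a computable bound. A corresponding result is proved for partially measured systems when $q$ is at least the degree. The negative results concern classes in which the number of states is not restricted.

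The closest earlier work is in computability theory. Graça et al. (2009) showed that maximal intervals of existence need not be computable, and Graça et al. (2008) that their boundedness is undecidable for polynomial ODEs. Pouly and Graça (2016) bounded the cost of integrating one polynomial ODE by an integral of a power of the solution. These works do not consider optimization or a threshold in the objective function.

Several known ideas are used. The search along a curve of sines is due to Richardson (1968); see also Laczkovich (2003). The compression of an unbounded computation into finite time appears in Ruohonen (1993) and Moore (1996). The cost over part of the horizon was used to discard regions by Lin and Stadtherr (2006). Section 5 uses a rescaling argument of a kind standard in the study of blow-up, and its conclusion is an integral form of unboundedness observability (Angeli and Sontag, 1999). The new element is that the two sides match: every type of monomial for which the rescaling argument fails can carry an unbounded computation at bounded cost.

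The problem is stated in Section 2 and the algorithm in Section 3. The limit of its lower bounds is identified in Section 4. Section 5 shows when blow-up has infinite cost, and Section 6 constructs the problems on which every algorithm fails. The conditions for convergence follow in Section 7.

## 2. Problem statement

Let $P\subset\Re^r$ be a compact box with nonempty interior and let $0=t_0<\dots<t_{NS}=T$. The problem studied is:

$$
\begin{aligned}
&\min_{p\in P}\ J(p)=\Phi\big(y(t_0,p),\dots,y(t_{NS},p),p\big)+\int_0^T L(t,y(t,p),p)\,dt\\
&\text{s.t.}\quad \dot y=f(t,y,p)\quad\forall t\in[0,T],\qquad y(0)=y_0(p),\\
&\qquad\ \ g_i(y(t_i,p),p)\leqslant0,\quad i=0,1,\dots,NS.
\end{aligned}\tag{1}
$$

It takes the form used by Papamichail and Adjiman (2005) when the accumulated cost $v(t,p)=\int_0^tL\,dt$ is added as a state.

DEFINITION 2.1. A point $p\in P$ is *regular* if the solution exists on $[0,T]$. Otherwise it is *escaping*: there is a time $t_e\leqslant T$ such that $|y(t,p)|\to\infty$ as $t\uparrow t_e$. A point is *feasible* if it is regular and satisfies the inequality constraints. With $\inf\emptyset=+\infty$,

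$$J^*=\inf_{p\text{ feasible}}J(p),\qquad J^e=\inf_{p\text{ escaping}}\ \lim_{t\uparrow t_e}v(t,p).$$

*Remark 2.1.* The following assumptions are made throughout:

- The data are continuous in $t$ and twice continuously differentiable in the other arguments.
- The data and their derivatives up to second order have inclusion functions that are defined on all bounded boxes, exact on degenerate boxes, continuous in $t$, and Lipschitz in the endpoints on bounded sets. Natural interval extensions of polynomials have these properties.
- $L\geqslant0$ and $\Phi\geqslant0$.

Two families of classes are considered. In the first, the cost need only measure $x$, and not its derivatives.

DEFINITION 2.2. Let $y=(x,\dot x,\dots,x^{(m-1)})$ with $x\in\Re^n$, and let

$$x^{(m)}=F(t,x,\dot x,\dots,x^{(m-1)},p),\tag{2}$$

where $F$ is polynomial in $y$. A monomial has *type* $a=(a_0,\dots,a_{m-1})$ if $a_j$ of its factors are components of $x^{(j)}$. Put $|a|=\sum_ja_j$ and $\langle a\rangle=\sum_jja_j$.

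Let $\mathcal A$ be a finite set of types with $|a|\geqslant2$ and let $q\geqslant0$ be rational. The class $\mathcal O(m,\mathcal A,q)$ consists of the problems (1), with any $n$ and $r$, in which every nonlinear monomial of $F$ has its type in $\mathcal A$ and

$$L\geqslant c_1|x|^q-c_2\quad\text{for some }c_1>0,\ c_2\geqslant0.\tag{3}$$

The *critical exponent* is

$$q^*=\max_{a\in\mathcal A}\frac{|a|-1}{\max\{m-\langle a\rangle,0\}},$$

where division by zero gives $+\infty$, and $q^*=0$ if $\mathcal A$ is empty.

For $q=0$, condition (3) is void, so problems without a running cost are included. The inequality $q\geqslant q^*$ is equivalent to

$$|a|+q\langle a\rangle\leqslant1+qm\qquad\forall a\in\mathcal A.\tag{4}$$

Constant and linear monomials always satisfy (4).

DEFINITION 2.3. A *structure* $\Sigma$ consists of groups $1,\dots,s$, a possibly empty subset $O$ of measured groups, and a finite set $\mathcal A_i$ of multidegrees $(a_1,\dots,a_s)$ for each group $i$. Let $d$ be the largest total degree that occurs, and let $q\geqslant d$ be rational.

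The class $\mathcal S(\Sigma,q)$ consists of the problems (1) in which $y=(y_1,\dots,y_s)$ with vectors $y_i$ of any dimensions, $\dot y_i$ is a polynomial in $y$ whose monomials have multidegrees in $\mathcal A_i$, and (3) holds with the measured states $y_O$ in place of $x$.

On the unmeasured groups, draw an arc $j\to i$ if $a_j\geqslant1$ for some $a\in\mathcal A_i$. The structure has a *nonlinear loop* if, for some unmeasured $i$, some $a\in\mathcal A_i$ has total degree at least two in the groups of the strongly connected component of $i$.

DEFINITION 2.4. A problem is *rational* if the bounds on $p$ and the times $t_i$ are rational and all data are polynomials with rational coefficients. The running cost is also allowed to be $\delta(1+|x|^2)^{q/2}$ with rational $\delta>0$, where $x$ denotes the measured states. An algorithm is *convergent* on a class if, for every rational problem in the class, it generates valid lower bounds for $J^*$ whose supremum is $J^*$. An algorithm here is a Turing machine with access to all the coefficients.

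## 3. Global optimization algorithm

The algorithm follows Papamichail and Adjiman (2002). The main change is that a region receives a bound even when its bounding system cannot be integrated up to $T$. No a priori bound on the states is needed.

### 3.1. FORMULATION OF THE LOWER BOUND

Let $\mathcal R=[p^L,p^U]\subseteq P$ be a region and let $w(\mathcal R)$ be the length of its longest edge.

#### 3.1.1. *Bounds on the states*

Let $X$ collect $y$, $v$ and their first and second derivatives with respect to $p$. It satisfies a system $\dot X=\mathsf f(t,X,p)$, $X(0)=X_0(p)$. The bounding system is

$$
\begin{aligned}
\dot{\underline X}_k&=\inf\mathsf f_k(t,\underline X_k,[\underline X_{k^-},\overline X_{k^-}],\mathcal R),&\underline X(0)&=\inf X_0(\mathcal R),\\
\dot{\overline X}_k&=\sup\mathsf f_k(t,\overline X_k,[\underline X_{k^-},\overline X_{k^-}],\mathcal R),&\overline X(0)&=\sup X_0(\mathcal R),
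\end{aligned}\tag{5}
$$

where $k^-$ denotes the components other than $k$ and inclusion functions are used. By the comparison theorem for differential inequalities (Walter, 1970; Papamichail and Adjiman, 2002), as long as the solution of (5) exists, $X(t,p)$ exists and lies in $[\underline X(t),\overline X(t)]$ for every $p\in\mathcal R$.

The integration of (5) is stopped at $T$, or as soon as one of the bounds has absolute value at least $1/w(\mathcal R)$. The region is *resolved* if $T$ is reached. In either case, let $V(\mathcal R)$ be the largest value taken by $\underline v(t)$ during the integration. Since $L$ and $\Phi$ are nonnegative, $V(\mathcal R)\leqslant J(p)$ for every regular $p\in\mathcal R$.

#### 3.1.2. *Convex relaxation on a resolved region*

Let $g(p)$ be the vector of all the constraint values. On a resolved region, (5) and the chain rule give an interval Hessian $([\underline h_{ij},\overline h_{ij}])$ for $J$ and for each component of $g$. Let $\alpha(\mathcal R)$ be the largest, over these matrices and over $i$, of

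$$\max\Big\{0,-\tfrac12\Big(\underline h_{ii}-\sum_{j\ne i}\max\{|\underline h_{ij}|,|\overline h_{ij}|\}\Big)\Big\}.$$

Adding $\alpha(\mathcal R)\sum_i(p_i^L-p_i)(p_i^U-p_i)$ to each function gives convex underestimators $\breve J$ and $\breve g$ (Adjiman et al., 1998). They lie below the original functions by at most

$$\Gamma(\mathcal R)=\tfrac14\,r\,\alpha(\mathcal R)\,w(\mathcal R)^2.$$

The relaxed problem is

$$\min\{\breve J(p):\ \breve g(p)\leqslant0,\ p\in\mathcal R\}.\tag{6}$$

The lower bound $J^\ell_{\mathcal R}$ is the largest of $V(\mathcal R)$, the bound of the parent region if there is one, and the value of (6) if $\mathcal R$ is resolved.

### 3.2. SPATIAL BB ALGORITHM

Given a tolerance $\varepsilon\geqslant0$:

**Step 1: Initialization.** Compute $J^\ell_P$. If it is finite, place $P$ in the list $\mathcal L$.

**Step 2: Subregion selection.** If $\mathcal L$ is empty, set $J^\ell:=+\infty$ and terminate. Otherwise remove a region $\mathcal R$ with the lowest bound and set $J^\ell:=J^\ell_{\mathcal R}$.

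**Step 3: Checking for convergence.** If $\mathcal R$ is resolved and $\Gamma(\mathcal R)\leqslant\varepsilon$, return a solution of (6) and terminate.

**Step 4: Branching.** Bisect a longest edge of $\mathcal R$.

**Step 5: Lower bound for each region.** Bound the two halves, add those with a finite bound to $\mathcal L$, and go to Step 2.

The values $J^\ell$ are nondecreasing. They never exceed $J^*$, because no feasible point is discarded. A point $p$ returned in Step 3 is regular and satisfies

$$J(p)\leqslant J^\ell+\varepsilon\leqslant J^*+\varepsilon,\qquad g(p)\leqslant\varepsilon.\tag{7}$$

## 4. Consistency of the bounding operation

In this section, the limit of the lower bounds is identified. Only the assumptions of Remark 2.1 are used. The first lemma is a local form of Lemmas 5.1 and 5.2 of Papamichail and Adjiman (2005).

LEMMA 4.1. *Let the solution for $\bar p\in P$ exist on $[0,\tau]$. There is a constant $C$ such that, for all small $\Delta$ and all regions contained in the ball of radius $\Delta$ about $\bar p$, the solution of (5) exists on $[0,\tau]$ and both bounds are within $C\Delta$ of $X(t,\bar p)$.*

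*Proof.* The sensitivity equations are linear, so $X(t,\bar p)$ exists on $[0,\tau]$. For the degenerate region $\{\bar p\}$, system (5) is solved by $\underline X=\overline X=X(t,\bar p)$. Its right-hand side and initial values are Lipschitz in all the endpoints within distance one of this solution. While the bounds remain within that distance, Gronwall's inequality limits their deviation to $C\Delta$. If $C\Delta<1$, they therefore remain there up to $\tau$. □

LEMMA 4.2. *Let $K<J^e$ be finite.*

*(a) Every regular point has a neighbourhood in which all regions are resolved and $\alpha(\mathcal R)$ is bounded.*

*(b) Every escaping point has a neighbourhood in which all regions satisfy $V(\mathcal R)>K$.*

*(c) There are $\bar w,\bar\alpha>0$ such that every region with $w(\mathcal R)\leqslant\bar w$ either satisfies $V(\mathcal R)>K$ or is resolved with $\alpha(\mathcal R)\leqslant\bar\alpha$.*

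*Proof.* In the setting of Lemma 4.1 the bounds remain bounded, while $1/w(\mathcal R)\to\infty$ as $\Delta\to0$. For small $\Delta$, the integration is thus not stopped before $\tau$. Taking $\tau=T$ gives (a). For (b), take $\tau<t_e$ such that $v(\tau,\bar p)>K$. The neighbourhoods in (a) and (b) have a finite subcover of $P$, and a Lebesgue number for this subcover gives (c). □

THEOREM 4.1.

*(a) If $\varepsilon=0$, the final or limiting value of $J^\ell$ is $\min\{J^*,J^e\}$.*

*(b) If $J^*<J^e$, the minimum of (1) is attained. For $0<\varepsilon\leqslant1$, the algorithm returns a point satisfying (7) after $O(\varepsilon^{-r/2})$ iterations.*

*Proof.* A region that contains an escaping point $p$ is never resolved, and neither are its ancestors. Its bound is therefore finite and at most $\lim_{t\uparrow t_e}v(t,p)$. Hence $J^\ell\leqslant\min\{J^*,J^e\}$ at every iteration. If the algorithm terminates with $\varepsilon=0$, then either $J^\ell=+\infty$, or $J^\ell=J^*$ by (7), and (a) holds.

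Suppose that it does not terminate, and let $K=\lim J^\ell$. If $K=J^e$ there is nothing to prove, so let $K<J^e$. The bisection tree has finitely many regions wider than any given positive number, so the widths of the selected regions tend to zero. By Lemma 4.2(c), these regions are eventually resolved and $\Gamma\to0$. The solutions $p_k$ of their relaxed problems then satisfy

$$J(p_k)\leqslant K+o(1),\qquad g(p_k)\leqslant o(1).$$

By Lemma 4.2(b), an accumulation point $\bar p$ of the $p_k$ is regular. By continuity, it is feasible and $J(\bar p)\leqslant K$. Thus $K=J^*=J(\bar p)$. This proves (a) and the attainment in (b).

For the iteration count, apply Lemma 4.2(c) with $K=J^*$. Every selected region of width at most

$$w_\varepsilon=\min\big\{\bar w,\,2\sqrt{\varepsilon/(r\bar\alpha)}\big\}\tag{8}$$

passes the test in Step 3. The tree has at most $C_P(1+w_\varepsilon^{-r})$ wider regions, where $C_P$ depends only on $P$. □

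*Remark 4.1.* The proof of (a) is unchanged if the stopping level is anywhere between $1/w(\mathcal R)$ and $2/w(\mathcal R)$, the bounds carry an outward error of at most $w(\mathcal R)$, and (6) is bounded from below to a tolerance $w(\mathcal R)$ in the objective and constraints. Step 3 is then omitted. For rational problems, validated integration and grid search perform these operations in finitely many steps. The algorithm is therefore convergent, in the sense of Definition 2.4, on every class in which $J^e=+\infty$.

## 5. The cost of escape

In this section, it is proved that $J^e=+\infty$ if $q\geqslant q^*$, or if there is no nonlinear loop. For a solution of (2), define

$$N(t)=\max\Big\{1,\ \max_{0\leqslant j<m}|x^{(j)}(t)|^{1/(1+qj)}\Big\}.$$

LEMMA 5.1. *Consider a problem in $\mathcal O(m,\mathcal A,q)$ with $q\geqslant q^*$. There are $s_0,c_0>0$, independent of $p$, with the following property. Let the solution exist at $t'$, let $R=N(t')$, and define the window $W=[t',t'+s_0R^{-q}]$. Then the solution exists on $W\cap[0,T]$ and satisfies $R/2\leqslant N\leqslant2R$ there. If $R>1$ and $W\subseteq[0,T]$, then*

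$$\int_W|x|^q\,dt\geqslant c_0.$$

*Proof.* By (4), there is a constant $C_1$ such that $|F|\leqslant C_1N^{1+qm}$. Put

$$\xi(s)=R^{-1}x(t'+R^{-q}s),\qquad\Xi(s)=\max_{j<m}|\xi^{(j)}(s)|.$$

Since $\xi^{(j)}=R^{-1-qj}x^{(j)}$, it follows that $\Xi(0)\leqslant1$, with equality if $R>1$. While $\Xi\leqslant2$, one has $N\leqslant2R$ and hence $|\xi^{(m)}|\leqslant2^{1+qm}C_1$. The function $\Xi$ is then Lipschitz with constant $B=2+2^{1+qm}C_1$. With $s_0=1/(2B)$, this gives $|\Xi-\Xi(0)|\leqslant1/2$ on the window. Existence and the bounds on $N$ follow.

Consider the functions $\xi$ on $[0,s_0]$ for which $\Xi(0)=1$ and $\xi^{(m-1)}$ is Lipschitz with constant $B$. By the Arzelà–Ascoli theorem they form a compact set in $C^{m-1}$, and none vanishes identically. Hence $\int_0^{s_0}|\xi|^q\,ds$ has a positive minimum $c_0$ on this set. This integral equals $\int_W|x|^q\,dt$. □

THEOREM 5.1. *$J^e=+\infty$ for every problem in $\mathcal O(m,\mathcal A,q)$ if $q\geqslant q^*$, and for every problem in $\mathcal S(\Sigma,q)$ if $\Sigma$ has no nonlinear loop.*

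*Proof.* Let $p$ be escaping. In the first case, $N(t')>1$ for all $t'$ close to $t_e$, and by Lemma 5.1 the window at $t'$ ends before $t_e$. Thus $\int_{t'}^{t_e}|x|^q\,dt\geqslant c_0$ for all such $t'$. The integral diverges, and (3) gives the result.

In the second case, suppose that the accumulated cost is finite. Since $q\geqslant d$, the function $(1+|y_O|)^d$ is integrable on $[0,t_e)$. Take the strongly connected components of the unmeasured groups in topological order. If the states of all earlier components are bounded, the states $y_S$ of the next component satisfy

$$|\dot y_S|\leqslant C(1+|y_O|)^d(1+|y_S|),$$

because there is no nonlinear loop. They are bounded by Gronwall's inequality. Hence all the unmeasured states are bounded. Then $|\dot y_O|\leqslant C(1+|y_O|)^d$ is integrable, so $y_O$ is bounded as well. This contradicts escape. □

The same windows give an iteration bound that requires no knowledge of the solutions.

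THEOREM 5.2. *Consider a feasible problem in $\mathcal O(m,\mathcal A,q)$ with $q\geqslant q^*$ and polynomial data. Let the inclusion functions be the natural interval extensions of the polynomials written as sums of monomials. For $0<\varepsilon\leqslant1$, the algorithm terminates after at most*

$$e^{C(1+J^*)}\,\varepsilon^{-r/2}$$

*iterations. The constant $C$ depends only on $m,q,n,r,NS,T,P,c_1,c_2$ and on bounds for the degrees and coefficients of the data.*

*Proof.* Below, $\Lambda$ denotes a quantity of the form $e^{C(1+J^*)}$, and $C$ may increase from line to line. Let $\mathcal R$ have width $w$ and let $\bar p\in\mathcal R$. Let $\tau$ be the first time at which $v(t,\bar p)=J^*+1$, or $T$ if there is no such time. By Theorem 5.1, the solution for $\bar p$ exists on $[0,\tau]$.

Cover $[0,\tau]$ by consecutive windows of this solution. Apart from the last, each either has length $s_0$ or contributes at least $c_0$ to $\int_0^\tau|x|^q\,dt$. By (3), their number is at most $C(1+J^*)$. In particular, $N\leqslant\Lambda$ on $[0,\tau]$.

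Suppose that nonnegative Lipschitz functions $u_0,\dots,u_{m-1}$ satisfy, almost everywhere on an initial part of $[0,\tau]$,

$$\dot u_j\leqslant u_{j+1}\quad(j<m-1),\qquad\dot u_{m-1}\leqslant C\sum_jN^{q(m-j)}u_j+\varphi,\tag{9}$$

where $\varphi\geqslant0$ is constant. On a window with initial size $R$, the function $U=\varphi+\max_jR^{-qj}u_j$ satisfies $\dot U\leqslant CR^qU$. It therefore grows by at most a constant factor. Passing to the next window changes $R$ by at most a factor of two. Consequently,

$$\max_ju_j(t)\leqslant\Lambda\big(\max_ju_j(0)+\varphi\big).\tag{10}$$

First let $u_j$ be the largest distance from a bound on a component of $x^{(j)}$ to its value at $\bar p$. Then $u_j(0)\leqslant Cw$. While all $u_j\leqslant1$, the interval for each component of $x^{(j)}$ has magnitude at most $2N^{1+qj}$. In the deviation of an interval monomial of type $a$, the coefficient of $u_j$ is thus at most

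$$CN^{|a|+q\langle a\rangle-1-qj}\leqslant CN^{q(m-j)},$$

by (4). So (9) holds with $\varphi=\Lambda w$. By (10), if $w\leqslant1/\Lambda$ for a sufficiently large $\Lambda$, the $u_j$ remain below one and are at most $\Lambda w$ on all of $[0,\tau]$.

Next let $u_j$ be the largest magnitude of the bounds on $\partial x^{(j)}/\partial p$. These functions satisfy (9) with $\varphi=\Lambda$, and so are at most $\Lambda$. The second-order sensitivities have the same linear part, with a forcing term that is polynomial in quantities already bounded. Their bounds are also at most $\Lambda$. By integration, the bounds on $v$ and its sensitivities are at most $\Lambda$, and $\underline v(\tau)\geqslant v(\tau,\bar p)-\Lambda w$.

Hence, for $w\leqslant1/\Lambda$, the integration is not stopped before $\tau$. Either $V(\mathcal R)>J^*$, or $\mathcal R$ is resolved and $\alpha(\mathcal R)\leqslant\Lambda$. The result follows from (8) with $\bar w=1/\Lambda$ and $\bar\alpha=\Lambda$. □

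## 6. Problems on which no algorithm converges

Two standard results are used in this section. First, there are disjoint recursively enumerable sets $A_0,A_1$ of natural numbers such that no decidable set contains $A_0$ and is disjoint from $A_1$ (Rogers, 1967). In particular, the complement of $A_0$ is not recursively enumerable. Second, there are integer polynomials $D_0,D_1$ in $1+\nu$ variables such that $e\in A_i$ if and only if $D_i(e,\cdot)$ has a zero in $\mathbb Z^\nu$ (Matiyasevich, 1993).

DEFINITION 6.1. A *hard sequence* is a computable sequence of rational problems $\Pi_e$ with one parameter, no inequality constraints and a fixed number of states, such that:

- $J^*\leqslant1/7$ if $e\in A_0$, and $4/5\leqslant J^*\leqslant2$ otherwise;
- every parameter value is regular if $e\in A_0\cup A_1$.

LEMMA 6.1. *If a class contains a hard sequence, no algorithm is convergent on it. Moreover, no algorithm finds $J^*$ to within $1/4$, in a time bounded by a computable function of the input length, on all the problems of the sequence that have no escaping point.*

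*Proof.* A convergent algorithm would produce a lower bound above $1/2$ if and only if $e\notin A_0$. It would therefore enumerate the complement of $A_0$.

Given an algorithm of the second kind, run it on $\Pi_e$ for the stated time and accept $e$ if it returns a number below $1/2$. The accepted set is decidable, contains $A_0$ and is disjoint from $A_1$, which is impossible. □

Hard sequences are built in three stages. A bounded polynomial system searches for integer zeros. The search is then compressed into finite time at a controlled speed. Finally, the compressed system is rewritten with monomials of one prescribed type.

LEMMA 6.2. *From an integer polynomial $D$ in $\nu$ variables, of degree at most $\Delta$, one can compute an autonomous polynomial ODE with rational coefficients and initial values that has the following properties. Its dimension and a bound on its degree depend only on $\nu$ and $\Delta$. All components of its solution remain in $[-1,1]$ for all times $\sigma\geqslant0$. One component $h$ is positive and nonincreasing, with $h(0)=1$. If $D$ has an integer zero, then $h\to0$. Otherwise $h\geqslant9/10$.*

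*Proof.* Let $\mu=\nu+2$. For $\omega\in\Re^\mu$ write $\omega'=(\omega_1,\dots,\omega_{\nu+1})$, and define the polynomial

$$\tilde D(\omega')=\omega_{\nu+1}^\Delta\,D(\omega_1/\omega_{\nu+1},\dots,\omega_\nu/\omega_{\nu+1}).$$

Let $M(\omega')$ be the maximum of $|\nabla\tilde D|$ on the cube of half-width $\pi$ about $\omega'$. From the coefficients, compute an integer $A$ such that $A(1+|\omega|^2)^\Delta\geqslant1+5M(\omega')^2$ for all $\omega$. Put

$$G(\omega)=\big((\omega_{\nu+1}-6)^2+\omega_\mu^2-1\big)^2+A(1+|\omega|^2)^\Delta\Big(\tilde D(\omega')^2+\sum_{j\leqslant\nu+1}(1-\cos\omega_j)\Big).$$

If $D(k)=0$ with $k\in\mathbb Z^\nu$, then $G$ vanishes at the point $\omega^*$ with $\omega'=2\pi(k,1)$ and $\omega_\mu=(1-(2\pi-6)^2)^{1/2}$.

If $D$ has no integer zero, then $G\geqslant1$ everywhere. Indeed, suppose that the first term of $G$ is below one. Then $|\omega_{\nu+1}-6|<\sqrt2$, so a point $\bar\omega\in2\pi\mathbb Z^{\nu+1}$ nearest to $\omega'$ has the form $2\pi(k,1)$. Therefore

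$$1\leqslant\tilde D(\bar\omega)^2\leqslant\big(|\tilde D(\omega')|+M|\omega'-\bar\omega|\big)^2\leqslant(1+5M^2)\big(\tilde D(\omega')^2+\tfrac15|\omega'-\bar\omega|^2\big).$$

Since $1-\cos s\geqslant s^2/5$ for $|s|\leqslant\pi$, the second term of $G$ is at least one.

For $u\geqslant0$ define

$$\omega_j(u)=u\sin(u^{3j-1}),\qquad\psi(u)=e^{-uG(\omega(u))},\qquad h(u)=\exp\Big(-\frac1{10\,(3\mu)!}\int_0^us^{3\mu}\psi(s)\,ds\Big).$$

If there is no integer zero, the integral is at most $(3\mu)!$, so $h\geqslant e^{-1/10}>9/10$.

Suppose that $\omega^*$ exists, and let $U$ be a large integer. Starting from $I_0=[U,U+1]$, nested intervals $I_j$ of length $U^{-3j}$ are chosen as follows. On the first half of $I_{j-1}$, the phase $u^{3j-1}$ increases by at least $U/2\geqslant2\pi$. Hence $\omega_j$ takes there every value in $[-U,U]$, including $\omega_j^*$. Let $I_j$ start at such a point. Since $|d\omega_j/du|\leqslant CU^{3j-1}$, it follows that $|\omega_j-\omega_j^*|\leqslant C/U$ on $I_j$.

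On $I_\mu$, the product $uG(\omega(u))$ is thus bounded independently of $U$. Each interval $[U,U+1]$ with $U$ large contributes at least a fixed positive amount to the integral, and so $h\to0$.

It remains to produce the ODE. Take as variables $\chi=1/(1+u)$, the sines and cosines of the $u^{3j-1}$ and of the $\omega_j(u)$, and $\psi$ and $h$. They lie in $[-1,1]$ and equal 0 or 1 at $u=0$. Their derivatives with respect to $u$ are rational polynomials in these variables and $u$. Let $K$ bound the degrees in $u$, and introduce $\sigma$ by $du/d\sigma=\chi^K$, $u(0)=0$. Since $u\chi=1-\chi$, the derivatives with respect to $\sigma$ are polynomials in the variables alone. Finally, $u\to\infty$ as $\sigma\to\infty$. □

LEMMA 6.3. *From $e$ one can compute a system*

$$\frac{dz}{d\theta}=\lambda\,Q(z),\qquad\frac{d\lambda}{d\theta}=\lambda^2\,b(z),\qquad\lambda(0)=1,\tag{11}$$

*of fixed dimension, with rational $z(0)$ and rational polynomials $Q$, $b$ of bounded degree, such that the following hold on its maximal interval $\Theta$.*

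*(a) All components of $z$ lie in $[-1,1]$, $\ \lambda\geqslant1/(1+\theta)$, and $\lambda\,|\theta-\tfrac12|<1$.*

*(b) If $e\in A_0\cup A_1$, then $\Theta=[0,\infty)$. Otherwise $\Theta=[0,\tfrac12)$ and $\lambda\to\infty$.*

*(c) If $e\notin A_0$, then $z_1\geqslant9/10$. If $e\in A_0$, then $0<z_1<1/7$ for $\theta\geqslant\tfrac12$.*

*Proof.* Apply Lemma 6.2 to $D_0(e,\cdot)$ and $D_1(e,\cdot)$, and denote the distinguished components by $h_0$ and $h_1$. Put $H=16h_0h_1$. With a prime denoting $d/d\sigma$, add the equations

$$\rho'=(1-\rho^2)(H\rho-1),\quad\rho(0)=\tfrac12,\qquad\lambda'=\lambda b,\quad\lambda(0)=1,\qquad\theta'=1/\lambda,\quad\theta(0)=0,$$

where $b=\rho+H(1-\rho^2)$. Let $z$ consist of the two search systems and $\rho$, with $z_1=h_0$. Using $\theta$ as the time gives (11).

For all $\sigma$, $|\rho|<1$. Direct calculation gives $\rho'-\rho b=-1$, so $(\rho/\lambda)'=-\theta'$ and

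$$\rho/\lambda=\tfrac12-\theta.\tag{12}$$

Also, $b\geqslant-1$ gives $(1/\lambda)'\leqslant\theta'$. This proves (a).

As long as $H>2$, one has $\rho\geqslant1/2$. If $e\notin A_0\cup A_1$, this holds for all $\sigma$. Then $b\geqslant1/2$, so $\lambda\to\infty$, and $\theta\uparrow1/2$ by (12). If $e\in A_0\cup A_1$, then $H\to0$. Since $(\operatorname{artanh}\rho)'=H\rho-1$, it follows that $\rho\to-1$, $b\to-1$ and $\lambda\to0$. By (12), $\theta\to\infty$. This proves (b).

The first part of (c) is contained in Lemma 6.2. Let $e\in A_0$. At $\theta=1/2$, equation (12) gives $\rho=0$. As $H$ is nonincreasing, $H\leqslant2$ from that time on. Since $e\notin A_1$, one has $h_1\geqslant9/10$, and so $h_0\leqslant5/36<1/7$. □

THEOREM 6.1. *If $q<q^*$, the class $\mathcal O(m,\mathcal A,q)$ contains a hard sequence in which all the monomials of $F$ have the same type.*

*Proof.* Choose $a\in\mathcal A$ that violates (4). Let $k=|a|\geqslant2$, and let $j_1,\dots,j_k$ be the orders of the derivatives in a monomial of this type. There is a rational $\gamma>0$ such that

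$$\gamma q<1,\qquad\kappa:=(k-1)\gamma+\langle a\rangle-m\geqslant0.$$

Indeed, $\gamma=(m-\langle a\rangle)/(k-1)$ can be used if $\langle a\rangle<m$, and any small $\gamma$ otherwise.

Let $K$ be the denominator of $\gamma$, and append $\zeta=\lambda^{-1/K}$ to $z$ in (11). The form of the system is preserved, because $d\zeta/d\theta=-\lambda b\zeta/K$ and $\zeta(0)=1$. By Lemma 6.3(a), $\zeta\leqslant2$ for $\theta\leqslant1$. Let $\Delta_0$ bound the degrees of $b$ and of the enlarged $Q$, and put $d_0=m\Delta_0+K(\gamma+\kappa)$.

Let $T=1$ and $P=[0,\tfrac12]$, and evaluate $z$ and $\lambda$ at $\theta=pt$. The components of $x$ are $x_*=z_1$ and, for every $l=1,\dots,k$ and every monomial $z^\beta$ of degree at most $d_0$, the function $x_{l,\beta}$ defined by

$$x_{l,\beta}^{(j_l)}=\lambda^{\gamma+j_l}z^\beta,\qquad x_{l,\beta}^{(i)}(0)=0\quad(i<j_l).\tag{13}$$

It is first shown that $x$ satisfies an equation of the required form. For any rational $c$ and any polynomial $S$,

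$$\frac d{dt}\big(\lambda^cS(z)\big)=p\,\lambda^{c+1}\big(c\,bS+\nabla S\cdot Q\big)(z),$$

so each differentiation raises the degree in $z$ by at most $\Delta_0$. Hence

$$x_{l,\beta}^{(m)}=p^{m-j_l}\lambda^{\gamma+m}S_{l,\beta}(z),\qquad x_*^{(m)}=p^m\lambda^mS_*(z),$$

with rational polynomials of degree at most $d_0+m\Delta_0$. By the definition of $\kappa$,

$$\lambda^{\gamma+m}=\zeta^{K\kappa}\prod_{l=1}^k\lambda^{\gamma+j_l},\qquad\lambda^m=\zeta^{K(\gamma+\kappa)}\prod_{l=1}^k\lambda^{\gamma+j_l},$$

and both exponents of $\zeta$ are nonnegative integers. Every component of $x^{(m)}$ is thus the product of a power of $p$, of $\prod_l\lambda^{\gamma+j_l}$, and of a polynomial in $z$ of degree at most $2d_0$.

Since $k\geqslant2$, each monomial of this polynomial factors as $z^{\beta_1}\cdots z^{\beta_k}$ with all degrees at most $d_0$. By (13), the corresponding term is a multiple of

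$$\prod_{l=1}^kx_{l,\beta_l}^{(j_l)},$$

which has type $a$. So $x$ solves an equation (2) containing only monomials of type $a$. Its coefficients and initial values are rational polynomials in $p$ that can be computed from $e$, and its dimension is fixed.

By uniqueness and Lemma 6.3(b), every $p<1/2$ is regular. The point $p=1/2$ is regular if and only if $e\in A_0\cup A_1$.

The cost is now bounded. By Lemma 6.3(a), $\lambda<2/(1-t)$ for $t<1$ and all $p\in P$. Integrating (13) $j_l$ times gives

$$|x(t,p)|\leqslant C(1-t)^{-\gamma},$$

with $C$ independent of $e$ and $p$. Since $\gamma q<1$, there is a fixed rational $\delta>0$ for which the integral of $L=\delta(1+|x|^2)^{q/2}$ never exceeds $1/10$. Take $\Phi=x_*(1)^2$.

The point $p=0$ shows that $J^*\leqslant2$. If $e\notin A_0$, then $J\geqslant0.81$ at every regular point. If $e\in A_0$, then $J(\tfrac12)\leqslant\tfrac1{49}+\tfrac1{10}<\tfrac17$. □

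THEOREM 6.2. *If $\Sigma$ has a nonlinear loop, the class $\mathcal S(\Sigma,q)$ contains a hard sequence.*

*Proof.* Give every group a component that is identically one. By using these components as factors, any multidegree that is componentwise below an allowed one can be realized.

Let $i$ be the group in the definition of the loop. Its equation can contain products of states from two groups $i_1,i_2$ of its strongly connected component, which need not be distinct. Choose paths from $i$ to $i_1$ and $i_2$ in this component, with lengths $l_1\geqslant l_2\geqslant0$.

Apply Theorem 6.1 with $m=l_1+1$, exponent zero, and the type of $x\cdot x^{(l_1-l_2)}$. Place $x^{(m-1)}$ in group $i$. Along each path, place copies of $x^{(m-2)},x^{(m-3)},\dots$, so that the derivative of each copy is the preceding one. The arcs of the path permit these equations. The first path ends with a copy of $x$ in $i_1$, and the second with a copy of $x^{(l_1-l_2)}$ in $i_2$. Hence the equation for $x^{(m)}$ is also permitted.

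The measured states are constant. Keep the terminal cost, and take $L=\delta(1+|y_O|^2)^{q/2}$ with $\delta$ so small that $L\leqslant1/10$. The estimates on $J^*$ are unchanged. □

The obstruction persists for bimolecular mass-action kinetics in which every state is measured at the final time.

THEOREM 6.3. *There is a hard sequence of least-squares problems*

$$\min_{p\in[0,1]}|x(1,p)-\hat x|^2\quad\text{s.t.}\quad\dot x_i=p\,x_i\sum_jM_{ij}x_j,\qquad x(0)=x_0>0.$$

*Proof.* The Lotka–Volterra embedding of Brenig (1988) is applied to (11), with $\theta=pt$. Put $Z_i=2+z_i\in[1,3]$. Each of $\dot Z_i/Z_i$ and $\dot\lambda/\lambda$ is $p\lambda$ times a Laurent polynomial in $Z$. The exponents $\beta$ of these Laurent polynomials lie in a fixed finite set. Take as states $x_*=Z_1$ and $x_\beta=\eta\lambda Z^\beta$ for $\beta$ in this set. Their logarithmic derivatives are $p$ times rational linear forms in the $x_\beta$, as required.

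Choose a rational $\eta>0$ such that $\sum_\beta x_\beta^2\leqslant1/10$ whenever $\lambda\leqslant2$. Let $\hat x_*=2$ and $\hat x_\beta=0$. A point $p$ is regular exactly when $p\in\Theta$, and $J(0)\leqslant2$. If $e\notin A_0$, then $J\geqslant z_1^2\geqslant0.81$. If $e\in A_0$, Lemma 6.3 gives $\lambda(1)<2$ and $z_1(1)<1/7$, so $J(1)<1/7$. □

## 7. Conditions for convergence

THEOREM 7.1. *The following statements are equivalent.*

*(a) $q\geqslant q^*$.*

*(b) The BB algorithm of Section 3 is convergent on $\mathcal O(m,\mathcal A,q)$.*

*(c) Some algorithm is convergent on $\mathcal O(m,\mathcal A,q)$.*

*For $q\geqslant d$, the same equivalence holds on $\mathcal S(\Sigma,q)$, with (a) replaced by the absence of a nonlinear loop.*

*In either case, if (a) fails, no algorithm finds $J^*$ to within $1/4$ in a time bounded by a computable function of the input length. This remains true for the problems with one parameter, no inequality constraints, $J^*\leqslant2$ and no escaping point.*

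*Proof.* Theorems 4.1 and 5.1 and Remark 4.1 show that (a) implies (b), and (b) implies (c). If (a) fails, Theorem 6.1 or 6.2 gives a hard sequence, and Lemma 6.1 applies. □

COROLLARY 7.1. *Let $q=2$, as for a running cost $|x-\hat x(t)|^2$.*

*(a) For first-order polynomial systems of degree $d$, a convergent algorithm exists if and only if $d\leqslant3$.*

*(b) For second-order systems with measured positions, one exists if and only if every allowed type has either no velocity factor and at most five position factors, or one velocity factor and at most two position factors.*

*(c) For partially measured quadratic systems, one exists if and only if the unmeasured groups have no nonlinear loop.*

*Proof.* For $q=2$, condition (4) reads $a_0\leqslant3$ when $m=1$, and $a_0+3a_1\leqslant5$ when $m=2$. Part (c) is the case $d=q=2$. □

## 8. Conclusions

A spatial BB algorithm based on differential inequalities has been analyzed without assuming that the solutions of the ODEs exist. For nonnegative costs, its lower bounds tend to the smaller of the optimal value and the least cost of escape. On each of the polynomial classes considered, it is convergent whenever any algorithm is, and this can be decided from the monomials and the growth of the running cost.

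When the condition fails, assuming existence does not restore a computable bound on the running time. This already occurs for bimolecular kinetics with a sampled least-squares objective. The negative results apply to classes with a large number of states, and an individual model may be protected by further properties such as conservation of mass. The smallest dimension in which convergence is impossible, and the classification of partially measured structures when $0<q<d$, have not been determined.

## References

Adjiman, C.S., Dallwig, S., Floudas, C.A. and Neumaier, A. (1998), A global optimization method, αBB, for general twice-differentiable constrained NLPs–I. Theoretical advances, *Computers and Chemical Engineering* 22, 1137–1158.

Angeli, D. and Sontag, E.D. (1999), Forward completeness, unboundedness observability, and their Lyapunov characterizations, *Systems and Control Letters* 38, 209–217.

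Brenig, L. (1988), Complete factorisation and analytic solutions of generalized Lotka–Volterra equations, *Physics Letters A* 133, 378–382.

Esposito, W.R. and Floudas, C.A. (2000), Deterministic global optimization in nonlinear optimal control problems, *Journal of Global Optimization* 17, 97–126.

Gao, S., Avigad, J. and Clarke, E.M. (2012), δ-complete decision procedures for satisfiability over the reals. In: *Automated Reasoning*, Lecture Notes in Computer Science 7364, Springer, pp. 286–300.

Graça, D.S., Buescu, J. and Campagnolo, M.L. (2008), Boundedness of the domain of definition is undecidable for polynomial ODEs, *Electronic Notes in Theoretical Computer Science* 202, 49–57.

Graça, D.S., Zhong, N. and Buescu, J. (2009), Computability, noncomputability and undecidability of maximal intervals of IVPs, *Transactions of the American Mathematical Society* 361, 2913–2927.

Laczkovich, M. (2003), The removal of π from some undecidable problems involving elementary functions, *Proceedings of the American Mathematical Society* 131, 2235–2240.

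Lin, Y. and Stadtherr, M.A. (2006), Deterministic global optimization for parameter estimation of dynamic systems, *Industrial and Engineering Chemistry Research* 45, 8438–8448.

Matiyasevich, Y.V. (1993), *Hilbert's Tenth Problem*, MIT Press, Cambridge, MA.

Moore, C. (1996), Recursion theory on the reals and continuous-time computation, *Theoretical Computer Science* 162, 23–44.

Papamichail, I. and Adjiman, C.S. (2002), A rigorous global optimization algorithm for problems with ordinary differential equations, *Journal of Global Optimization* 24, 1–33.

Papamichail, I. and Adjiman, C.S. (2005), Proof of convergence for a global optimization algorithm for problems with ordinary differential equations, *Journal of Global Optimization* 33, 83–107.

Pouly, A. and Graça, D.S. (2016), Computational complexity of solving polynomial differential equations over unbounded domains, *Theoretical Computer Science* 626, 67–82.

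Richardson, D. (1968), Some undecidable problems involving elementary functions of a real variable, *Journal of Symbolic Logic* 33, 514–520.

Rogers, H. (1967), *Theory of Recursive Functions and Effective Computability*, McGraw-Hill, New York.

Ruohonen, K. (1993), Undecidability of event detection for ODEs, *Journal of Information Processing and Cybernetics* 29, 101–113.

Schaber, S.D., Scott, J.K. and Barton, P.I. (2019), Convergence-order analysis for differential-inequalities-based bounds and relaxations of the solutions of ODEs, *Journal of Global Optimization* 73, 113–151.

Singer, A.B. and Barton, P.I. (2006), Global optimization with nonlinear ordinary differential equations, *Journal of Global Optimization* 34, 159–190.

Walter, W. (1970), *Differential and Integral Inequalities*, Springer-Verlag, Berlin.
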